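# How Hard Is It to Compile LoRA into a Prefix? Tight Resource-Capped Tests at Arbitrary Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one test whether a norm-capped prefix reproduces a low-rank adapter when the inputs have different queries? Mondal and Shihab (2026) do so with one second-order-cone program (SOCP) when all inputs share a query, and leave the general case open. We remove this hypothesis and determine what its removal costs. The governing quantity is the query dispersion $\Lambda$, measured in logits. First, the test: for $m$ slots and any normalized margin $\xi$, a randomized procedure decides capped realizability up to that margin and reconstructs a prefix, using $\exp(O(m\Lambda(1+\Lambda)/\xi))$ SOCPs. This count is independent of the number of inputs, the head dimensions, and the common part of the queries. At $\Lambda=0$, the procedure is the exact common-query program. Second, length: for fixed $\Lambda$ and $\xi$, the count can be made polynomial in $m$. Third, optimality: under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor, already for rank-one value adapters. This holds for two slots at every positive dispersion, and for all $m\ge2$ once $\Lambda$ exceeds a constant multiple of $\log m$. The results concern one frozen head on a finite domain.

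## 1 Introduction

A low-rank adapter (Hu et al., 2022) specifies new outputs for an attention head, and a prefix (Li and Liang, 2021) may or may not be able to produce them. When gradient training fails to find such a prefix, the cause could be the optimizer or the resource budget. Telling these apart requires the global optimum over all prefixes of the allowed length and norms.

Mondal and Shihab (2026) give two results on this optimum. If every input has the same query, the prefix acts through one mass and one numerator, and feasibility is exactly an SOCP (their Theorem 6). If the queries differ, replacing them by a reference query brackets the optimum (their Proposition 8). The width of that bracket is proportional to the spread of the queries and cannot be tuned. Queries generally differ once the readout token changes or the head lies above the first layer, and the authors ask for an extension of their test to this case.

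We keep their interface, including the exact slot count, both caps, and the output projection, and allow arbitrary queries. The problem is then nonconvex. Our main observation is that when a local cone program fails, its dual certificate indicates where a global solution lies. Our contributions are:

- **A capped test at arbitrary queries.** Any margin $\xi$ is reached with $\exp(O(m\Lambda(1+\Lambda)/\xi))$ SOCPs, and the common-query test is the case $\Lambda=0$. A deterministic version certifies its rejections and has the same exponent at small margins (Section 4).
- **Long prefixes and soft tokens.** For fixed dispersion and margin, polynomially many programs suffice at every length. The test also covers slots whose key and value come from one embedding (Section 4.4).
- **A matching lower bound.** Exact testing is NP-hard under every positive bound on the dispersion. Under the randomized Exponential Time Hypothesis (ETH), the dependence of the exponent on each of $m$, $\Lambda$, and $\xi$ is necessary (Section 5).

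## 2 Related work

Petrov et al. (2024) show that a prefix mixes the frozen output with a term that depends only on the query. Gupta et al. (2026) compare the outputs that prefixes and LoRA reach at one context. The capped compilation problem and its common-query solution are due to Mondal and Shihab (2026), and we reuse their step of clearing the softmax denominator.

Other optimization problems for one head have different variables. Ataei (2026) maximizes a single linear functional of the output over perturbed tokens. That problem is tractable at a fixed query and NP-hard when the query and a key vary in boxes. Here, many known queries must be served by the same slots. Cache eviction is NP-hard as a subset-selection problem (Zhang et al., 2026). Cache compression bounds (Haverbeck et al., 2026) concern targets that are themselves produced by a cache, which an adapter target need not be.

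The closest complexity results concern other models. Goel et al. (2021) train $k$ bounded ReLUs to additive mean squared error $\epsilon$ in time exponential in $k^5/\epsilon^2$, or in $(k^3/\epsilon)\log^3(k/\epsilon)$ for realizable data, and prove conditional lower bounds in $\epsilon$. Karnin et al. (2012) obtain nearly matching bounds for the furthest hyperplane problem. Like theirs, our reductions store discrete choices in the coordinates of a bounded vector.

Several of our tools are classical. They include the perspective transformation (Boyd and Vandenberghe, 2004), gridding a few nonconvex directions (Vavasis, 1992), and Maurey's sampling argument (Pisier, 1981). The restarted random walk, analyzed through its distance to an unknown solution, follows the idea of Schöning (1999). The steps specific to this paper are the removal of the common query component and the conversion of a conic certificate into moves of dimension-free cost.

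## 3 A capped interface with unequal queries

Fix one head and $n$ inputs, with content states and positions held fixed. Input $i$ has query $q_i\in\mathbb R^{d_k}$, content partition $Z_i>0$, frozen output $h_i\in\mathbb R^{d_v}$, and adapter target $T_i$. A prefix $S=\{(\kappa_t,\nu_t)\}_{t=1}^m$ produces

$$
h_{S,i}=\frac{Z_ih_i+\sum_t e^{q_i\cdot\kappa_t/\sqrt{d_k}}\nu_t}{Z_i+\sum_t e^{q_i\cdot\kappa_t/\sqrt{d_k}}}.
$$

The prefix is *capped* if $\|\kappa_t\|\le K$ and $\|\nu_t\|\le V$ for all $t$. Vector norms are Euclidean. For a fixed linear map $G$, such as the output projection, let

$$
\mathcal E(S)=\max_i\|G(h_{S,i}-T_i)\|.
$$

Let $E_*$ be its minimum over capped prefixes with exactly $m$ slots. For any reference query $q_0$, define the *dispersion* and the *output scale*

$$
\Lambda=\frac K{\sqrt{d_k}}\max_i\|q_i-q_0\|,\qquad
W=\max\Big\{V\|G\|_{\rm op},\ \max_i\|Gh_i\|,\ \max_i\|GT_i\|\Big\}.
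$$

We assume $W>0$, since otherwise every error is zero.

An *$(\epsilon,\xi)$-test* either rejects or returns a capped $m$-slot prefix with $\mathcal E(S)\le\epsilon+\xi W$. When $E_*\le\epsilon$, a deterministic test never rejects, and a randomized test rejects with probability at most $1/2$. Solving an SOCP means obtaining a feasible point or a dual certificate of infeasibility.

## 4 Capped realizability needs no common query

**Theorem 1 (Capped test at arbitrary queries).** *There is an absolute constant $C$ with the following property. Fix any finite domain, targets, caps, map $G$, and length $m\ge1$. For $\epsilon\ge0$ and $0<\xi\le1$, put*

$$
P=\frac{m\Lambda(1+\Lambda)}{\xi}.
$$

1. *There is a randomized $(\epsilon,\xi)$-test that solves at most $e^{CP}$ SOCPs.*
2. *There is a deterministic $(\epsilon,\xi)$-test that solves at most $e^{CP}(6nm)^{2m\Lambda^2}$ SOCPs.*
3. *If $\Lambda=0$, both tests solve one SOCP and remain valid with $\xi=0$. That program is the exact common-query program of Mondal and Shihab.*

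*Each program has size polynomial in $n$, $m$, and the head dimensions.*

*Proof sketch.* We separate the mass of each slot from its key (Lemma 2) and linearize the rest around a center (Lemma 3). If the resulting program is infeasible, its certificate moves the center (Lemmas 4 and 5). Appendix C assembles these steps.

Bisection on $\epsilon$ brackets $E_*$ to width $2\xi W$ at any dispersion. By comparison, the reference-query slack of Mondal and Shihab is at least $\Lambda V\|G\|_{\rm op}$. The deterministic count is $e^{O(P)}$ whenever $\xi\le1/\log(6nm)$.

For the rest of this section and in Appendices A to C, we normalize. Write each physical slot as $(K\kappa,V\nu)$ with $\|\kappa\|,\|\nu\|\le1$, and multiply all queries by $K/\sqrt{d_k}$. Replace $h_i,T_i,\epsilon$ by $Gh_i/W,\ GT_i/W,\ \epsilon/W$, and set

$$
B=VG/W,\qquad \Delta_i=q_i-q_0,\qquad L=\|q_0\|.
$$

Then $\|B\|_{\rm op},\|h_i\|,\|T_i\|\le1$ and $\|\Delta_i\|\le\Lambda$. No error exceeds $2$, so we assume $\epsilon\le2$. For $\Lambda>0$, define

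$$
\tau=\frac\xi{20},\qquad \theta=\Lambda+2\Lambda^2,\qquad r=\sqrt{\tau/\theta},\qquad \Gamma=12\theta e^{3\Lambda}.
$$

These constants satisfy

$$
\Lambda r<0.16,\qquad \Lambda/\tau\le r^{-2},\qquad m/r^2\le40P. \tag{1}
$$

### 4.1 Separating the common mass from the keys

A *layout* of length $k$ is a list of nonempty sets $(\mathcal W_t,\mathcal X_t)_{t\le k}$. Each $\mathcal W_t\subset(0,\infty)$ is a compact interval, and each $\mathcal X_t$ is a compact convex set of capped key–value pairs. A *relaxed prefix* in the layout consists of masses $w_t\in\mathcal W_t$ and points $x_t=(\kappa_t,\nu_t)\in\mathcal X_t$, chosen independently. Its error is

$$
\max_i\left\|\frac{Z_ih_i+\sum_tw_te^{\Delta_i\cdot\kappa_t}B\nu_t}{Z_i+\sum_tw_te^{\Delta_i\cdot\kappa_t}}-T_i\right\|.
$$

Choose a unit vector $e_0$ with $q_0=Le_0$. Divide $[0,\pi]$ into $J=\lfloor\pi\Lambda/\tau\rfloor+1$ equal closed intervals. Each interval $I$ defines a *cell*

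$$
\mathcal W_I=e^{L\cos I},\qquad
\mathcal X_I=\{(\kappa,\nu):\|\kappa\|,\|\nu\|\le1,\ e_0\cdot\kappa\in\cos I\}.
$$

**Lemma 2 (Mass decoupling).** *Every capped $m$-slot prefix is a relaxed prefix with the same error in some layout of $m$ cells. Conversely, every relaxed prefix in such a layout yields a capped $m$-slot prefix whose error is larger by at most $\tau$.*

*Proof sketch.* Change the latitude of each key within its cell until its mass at $q_0$ equals $w_t$. The key moves so little that the remaining logits change by at most $\tau$, however large $L$ is (Appendix A).

### 4.2 A local cone program

Fix a layout and a *center* $c$, with $c_t=(\hat\kappa_t,\hat\nu_t)\in\mathcal X_t$. Put $\alpha_{it}=e^{\Delta_i\cdot\hat\kappa_t}$ and $\delta_{it}=\Delta_i\cdot(\kappa_t-\hat\kappa_t)$. The program $\mathcal Q(c)$ asks for a relaxed prefix such that, for every $i$,

$$
\begin{aligned}
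&\Big\|Z_i(h_i-T_i)+\sum_tw_t\alpha_{it}\big[B\nu_t-T_i+\delta_{it}(B\hat\nu_t-T_i)\big]\Big\|
-\epsilon\Big(Z_i+\sum_tw_t\alpha_{it}(1+\delta_{it})\Big)\\
&\qquad+\sum_tw_t\alpha_{it}\Big(\Gamma\big[\|x_t-c_t\|-r\big]_+-\tau\Big)\le0.
\end{aligned}\tag{2}
$$

The first line is the linearized error constraint. The second allows a small slack and penalizes distance beyond $r$.

In the variables $(w_t,w_tx_t)$, the quantities $w_t\nu_t$ and $w_t\delta_{it}$ are linear. Moreover,
$$w_t[\|x_t-c_t\|-r]_+=[\|w_tx_t-w_tc_t\|-rw_t]_+,$$
and the cell constraints are linear or conic. Hence $\mathcal Q(c)$ is an SOCP for every layout of cells.

**Lemma 3 (Soundness).** *Every solution of $\mathcal Q(c)$ has error at most $\epsilon+9\tau$.*

*Proof sketch.* Within distance $2r$ of the center, the linearization error is $O(\theta r^2)=O(\tau)$. Farther away, the penalty exceeds it (Appendix A).

### 4.3 Infeasibility points toward a solution

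Suppose a layout of length $k$ contains an unknown relaxed prefix $(w^*,x^*)$ of error at most $\epsilon$. Its *profile* is the integer vector

$$
\omega_t=\left\lceil\frac{kR\,w_t^*}{\sum_sw_s^*}\right\rceil,\qquad
R=\big\lceil e^{2\Lambda}(1+6e^{3\Lambda}/r)\big\rceil.
$$

**Lemma 4 (Directions from a certificate).** *Suppose $\mathcal Q(c)$ is infeasible, and let $y=x^*-c$. A dual certificate and the profile determine a finitely supported random vector $g$ with $\|g\|\le1$ and*

$$
\mathbb E\cosh(4\,g\cdot y/r)\ge3/2. \tag{3}
$$

*If also $|\Delta_i\cdot(\kappa^*_t-\hat\kappa_t)|\le1$ for all $i,t$, then $\mathbb E(g\cdot y)^2\ge r^2/12$.*

*Proof sketch.* The unknown prefix satisfies the true constraints but violates the combination of (2) selected by the certificate. The difference consists of Taylor remainders and penalties. Both depend on $y$ only through directions that the certificate names (Appendix B).

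**Lemma 5 (Dimension-free search).** *Let $r<4$, and suppose a layout of length $k$ contains a relaxed prefix of error at most $\epsilon$. A randomized search finds a feasible $\mathcal Q(c)$ with probability at least $1/2$ within $e^{O(k/r^2)}$ programs. A deterministic search finds one within $e^{O(k/r^2)}(6nk)^{2k\Lambda^2}$ programs.*

*Proof sketch.* Enumerate the profiles and move the center by $\pm rg/8$ with a random sign. By (3), the potential $\exp(-16\|y\|^2/r^2)$ grows by a constant factor in expectation at every infeasible center. It starts at $e^{-32k/r^2}$ or more and never exceeds one, which bounds the success probability from below (Appendix B).

### 4.4 Long prefixes and coupled soft tokens

**Corollary 6 (Polynomial dependence on length).** *There is a randomized $(\epsilon,\xi)$-test for exactly $m$ slots whose number of SOCPs is at most*

$$
\exp\left(C\,\frac{\Lambda(1+\Lambda)}\xi\Big(\frac{e^{5\Lambda}}{\xi^3}+\log m\Big)\right).
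$$

*Proof sketch.* Enumerate how many slots lie in each cell. Sampling replaces them by a bounded number of groups of identical slots, and Lemma 5 treats each group as one slot (Appendix C).

**Corollary 7 (Coupled slots).** *Restrict each slot to a nonempty compact convex set of capped pairs described by second-order-cone constraints, such as the keys and values of embeddings in a ball. With $q_0=0$, parts 1 and 2 of Theorem 1 hold for the restricted optimum.*

*Proof.* Use the single layout with $\mathcal W_t=\{1\}$ and the given sets $\mathcal X_t$. Its relaxed prefixes are exactly the admissible prefixes, so the proof of Theorem 1 applies without Lemma 2. ∎

## 5 A computational boundary for capped tests

The randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma (Impagliazzo et al., 2001), the same then holds, with another constant, when $N$ counts clauses.

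**Theorem 8 (The exponent is necessary).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Lambda>0$ and $0<\xi\le c_0$ be rational. Suppose that $m=2$, or that $m\ge2$ and $\Lambda\ge C_0\log m$. Every 3-CNF formula with at most $c_0P$ clauses can be converted into a rational head, a finite domain, a rank-one value adapter, caps, and a tolerance $\epsilon$ such that*

$$
\text{satisfiable}\ \Rightarrow\ E_*\le\epsilon,\qquad
\text{unsatisfiable}\ \Rightarrow\ E_*>\epsilon+\xi.
$$

*The instance has $G=I$, $W=1$, and dispersion at most $\Lambda$ about $q_0=0$. The conversion takes time polynomial in the formula size, $m$, $\Lambda$, and the bit lengths of $\Lambda$ and $\xi$.*

*Proof sketch.* At large dispersion, queries can address individual slots. A sign stored at logit amplitude $\sqrt\xi$ is visible through the curvature of the exponential, so each key holds order $\Lambda^2/\xi$ signs. At small dispersion, two slots act as a rank-one matrix built from their key and value differences. With $D$ stored signs, its entries affect the output at scale $\Lambda/D$, so it holds order $\Lambda/\xi$ signs (Appendix D).

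**Corollary 9 (Optimality).** *Deciding $E_*\le\epsilon$ is NP-hard for two slots under any fixed positive bound on the dispersion. Under the randomized ETH, there is $c>0$ such that no $(\epsilon,\xi)$-test runs in time $2^{cP}$ times a polynomial in $m$ and the input length. This holds in each of the following families:*

- *$m=2$, any fixed $\Lambda>0$, and $\xi\to0$;*
- *$m=2$, fixed $\xi\le c_0$, and $\Lambda\to\infty$;*
- *fixed $\xi\le c_0$, $\Lambda=\lceil C_0\log m\rceil$, and $m\to\infty$.*

*Proof.* For a formula with sufficiently many clauses $N$, choose the varying parameter so that $N\le c_0P\le2N$, and apply Theorem 8. A test rejects every unsatisfiable instance and accepts every satisfiable one with probability at least $1/2$. ∎

Some condition relating $\Lambda$ to $\log m$ is needed in Theorem 8. If $\xi$ is fixed and $\Lambda\le\frac16\log m$, Corollary 6 has exponent $o(P)$ as $m$ grows.

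## 6 Limitations

The tests concern one head with fixed content states and a finite domain. At positive dispersion they carry a margin, which Corollary 9 shows no polynomial-time test can remove unless P = NP. The upper bounds count cone programs in real arithmetic and do not track rounding. Their constants are large, and we make no claim of practical speed. The hard instances use growing key dimension, and gridding the keys can be faster when that dimension is small. The optimal exponent is not determined for $m=1$, or for $m>2$ with $\Lambda<C_0\log m$.

## 7 Discussion and Conclusion

The common-query SOCP is the zero-dispersion case of a test that applies to any queries. The logarithm of its cost grows linearly in the dispersion while the logits are nearly common and quadratically afterwards, and both regimes occur on rank-one adapters. The large shared part of the queries does not affect the number of programs. Since the test also handles coupled slots, it can measure on a given domain how much soft tokens lose against independent keys and values. Prefixes that alter the states of earlier layers remain outside this analysis.

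## References

- M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021. arXiv:2011.13550.
- S. Gupta et al. ReasonCACHE: Teaching LLMs to reason without weight updates. arXiv:2602.02366, 2026.
- L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
- Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. COLT, 2012. arXiv:1107.1358.
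- X. L. Li and P. Liang. Prefix-tuning: Optimizing continuous prompts for generation. ACL, 2021.
- J. J. Mondal and I. F. Shihab. When can prefixes compile LoRA? Exact resource-capped tests for frozen attention. arXiv:2609.36766, 2026.
- A. Petrov, P. Torr, and A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. ICLR, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- T. Schaefer. The complexity of satisfiability problems. STOC, 1978.
- U. Schöning. A probabilistic algorithm for k-SAT and constraint satisfaction problems. FOCS, 1999.
- C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 1992.
- A. Zhang et al. DropKV: Decoupling residual-output perturbation for near-optimal KV-cache eviction. arXiv:2610.22130, 2026.

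---

Appendices A and B prove the four lemmas. Appendix C proves Theorem 1 and Corollary 6, and Appendix D proves Theorem 8.

## A Proofs of decoupling and soundness

### A.1 Proof of Lemma 2

Write a key in the unit ball as $\kappa=\cos\phi\,e_0+\sin\phi\,z$, with $\phi\in[0,\pi]$, $z\perp e_0$, and $\|z\|\le1$. Assign it to a cell with $\phi\in I$ and put $w=e^{L\cos\phi}$. Then $we^{\Delta_i\cdot\kappa}=e^{q_i\cdot\kappa}$, which proves the first claim.

Conversely, take a relaxed slot $(w,\kappa,\nu)$ in cell $I$, with $\kappa$ written as above. Choose $\phi'\in I$ with $w=e^{L\cos\phi'}$ and set $\kappa'=\cos\phi'\,e_0+\sin\phi'\,z$. Then $\|\kappa'\|\le1$ and $\|\kappa'-\kappa\|\le|\phi'-\phi|\le\pi/J$. The true logit $q_i\cdot\kappa'$ therefore differs from $\log w+\Delta_i\cdot\kappa$ by at most $\Lambda\pi/J\le\tau$.

The output is a softmax average of vectors of norm at most one. Interpolate the logits linearly. In any unit direction, the derivative of the output is the covariance of a variable bounded by $1$ and a variable bounded by $\tau$. Hence the output moves by at most $\tau$. ∎

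### A.2 Proof of Lemma 3

For $\|u\|\le1$ and $x=(\kappa,\nu)$, define

$$
f^0_{i,u}=Z_i\big(u\cdot(h_i-T_i)-\epsilon\big),\qquad
f_{i,u}(x)=e^{\Delta_i\cdot\kappa}\big(u\cdot(B\nu-T_i)-\epsilon\big).
$$

A relaxed prefix has error at most $\epsilon$ exactly when

$$
f^0_{i,u}+\sum_tw_tf_{i,u}(x_t)\le0\quad\text{for all }i\text{ and }\|u\|\le1. \tag{4}
$$

Let $\ell_{i,u,t}$ be the affine tangent of $f_{i,u}$ at $c_t$. The first line of (2) equals $\max_{\|u\|\le1}[f^0_{i,u}+\sum_tw_t\ell_{i,u,t}(x_t)]$. With $\delta=\delta_{it}$, direct subtraction gives

$$
(f_{i,u}-\ell_{i,u,t})(x_t)=\alpha_{it}\Big[(e^\delta-1-\delta)\big(u\cdot(B\hat\nu_t-T_i)-\epsilon\big)+(e^\delta-1)\,u\cdot B(\nu_t-\hat\nu_t)\Big].
$$

The factor $u\cdot(B\hat\nu_t-T_i)-\epsilon$ has absolute value at most $4$. Also $|e^\delta-1-\delta|\le\delta^2e^{|\delta|}/2$ and $|e^\delta-1|\le|\delta|e^{|\delta|}$. Therefore

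$$
|(f_{i,u}-\ell_{i,u,t})(x_t)|\le\alpha_{it}\,\theta s^2e^{|\delta|}
\quad\text{whenever}\quad s\ge\max\{|\delta|/\Lambda,\ |u\cdot B(\nu_t-\hat\nu_t)|\}. \tag{5}
$$

In particular, (5) holds with $s=s_t:=\|x_t-c_t\|<3$. We claim that, for $0\le s\le3$,

$$
\theta s^2e^{\Lambda s}+\tau-\Gamma[s-r]_+\le9\tau e^{-\Lambda s}. \tag{6}
$$

If $s\le2r$, then $\theta s^2\le4\tau$, and (1) gives $e^{\Lambda s}\le1.38$. The claim follows from $1.38\,(4\cdot1.38+1)<9$. If $s>2r$, then $\tau\le\theta s^2$, so the first two terms total at most $6\theta e^{3\Lambda}s=\Gamma s/2\le\Gamma(s-r)$.

For a solution of (2), inequalities (5) and (6) give

$$
f^0_{i,u}+\sum_tw_tf_{i,u}(x_t)\le9\tau\sum_tw_t\alpha_{it}e^{-\Lambda s_t}\le9\tau\sum_tw_te^{\Delta_i\cdot\kappa_t}.
$$

Divide by $Z_i+\sum_tw_te^{\Delta_i\cdot\kappa_t}$ and maximize over $u$. ∎

## B Certificates and the dimension-free search

### B.1 Proof of Lemma 4

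**The certificate.** A dual point consists of a probability vector $\lambda$ on inputs, vectors $u_i$ and $v_t$ of norm at most one, and numbers $0\le\mu_t\le\Gamma\sum_i\lambda_i\alpha_{it}$. Define

$$
\mathcal L=\sum_i\lambda_if^0_{i,u_i}+\sum_tw_t\Big[\sum_i\lambda_i\big(\ell_{i,u_i,t}(x_t)-\tau\alpha_{it}\big)+\mu_t\big(v_t\cdot(x_t-c_t)-r\big)\Big].
$$

This function is affine in $(w_t,w_tx_t)$ and affine in $(\lambda_i,\lambda_iu_i,\mu_t,\mu_tv_t)$. Both groups of variables range over compact convex sets. Its maximum over dual points is the largest left side of (2). If $\mathcal Q(c)$ is infeasible, the minimax theorem therefore gives one dual point with $\mathcal L>0$ at every relaxed prefix. This point is the certificate.

Evaluate $\mathcal L$ at $(w^*,x^*)$, and apply (4) and (5). With $\bar w_t=w_t^*/\sum_sw_s^*$, we obtain

$$
\sum_t\bar w_t\Big[\sum_i\tau\lambda_i\alpha_{it}\big(z_{it}^2e^{|\delta_{it}|}-1\big)+\mu_tr\Big(\frac{v_t\cdot y_t}r-1\Big)\Big]>0. \tag{7}
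$$

Here $\delta_{it}$ is evaluated at $x^*$, and

$$
z_{it}=\frac1r\max\{|g_i^K\cdot y_t|,\ |g_i^V\cdot y_t|\},\qquad
g_i^K=(\Delta_i/\Lambda,\,0),\qquad g_i^V=(0,\,B^\top u_i).
$$

Note that $|\delta_{it}|\le\Lambda rz_{it}\le z_{it}$.

**A measure on directions.** Let $\sigma_t$ put mass $\tau\lambda_i\alpha_{it}/2$ on each of $g_i^K$ and $g_i^V$, for every $i$, and mass $\mu_tr/2$ on $v_t$. For the first claim of the lemma, take

$$
H(z)=\cosh(4z)-1=8\sinh^2z\,\cosh^2z\ge2z^2e^{2|z|}.
$$

For the second claim, where $|\delta_{it}|\le1$, take $H(z)=6z^2$. In both cases,

$$
z_{it}^2e^{|\delta_{it}|}\le\tfrac12H(g_i^K\cdot y_t/r)+\tfrac12H(g_i^V\cdot y_t/r),
\qquad z-1\le\tfrac12(z^2-1)\le\tfrac12(H(z)-1).
$$

Writing $|\sigma_t|$ for total mass, (7) implies

$$
\sum_t\bar w_t\int H(g\cdot y_t/r)\,d\sigma_t(g)>\sum_t\bar w_t|\sigma_t|. \tag{8}
$$

**Replacing the unknown masses.** Since $e^{-\Lambda}\le\alpha_{it}\le e^\Lambda$ and $\Gamma r/(2\tau)=6e^{3\Lambda}/r$,

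$$
\tau e^{-\Lambda}\le|\sigma_t|\le\tau e^\Lambda(1+6e^{3\Lambda}/r).
$$

Thus $\max_t|\sigma_t|\le R\sum_t\bar w_t|\sigma_t|$. The profile satisfies $kR\bar w_t\le\omega_t\le kR\bar w_t+1$, so

$$
\sum_t\omega_t|\sigma_t|\le2kR\sum_t\bar w_t|\sigma_t|.
$$

Draw a slot $t$ and a direction with probability proportional to $\omega_t\sigma_t$. Let $g$ equal that direction in block $t$ and zero in the other blocks. By (8) and the bounds on $\omega_t$, we have $\mathbb EH(g\cdot y/r)\ge1/2$. The two choices of $H$ give the two claims. ∎

### B.2 Proof of Lemma 5

A profile has $k$ positive integer entries with sum at most $k(R+1)$. There are at most $\binom{k(R+1)}k\le(e(R+1))^k$ such vectors. By (1) and $r<4$,
$$\log(R+1)=O(1+\Lambda+1/r)=O(r^{-2}).$$
We run the search with every such vector, at a cost factor of $e^{O(k/r^2)}$, and analyze the run that uses the true profile.

Let $\operatorname{proj}$ be Euclidean projection onto $\prod_t\mathcal X_t$. It never increases the distance to $x^*$. Start from $c=\operatorname{proj}(0)$, so that $\|y\|^2\le2k$.

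**Randomized search.** While $\mathcal Q(c)$ is infeasible, draw $g$ from Lemma 4 and an independent uniform sign, and replace $c$ by $\operatorname{proj}(c\pm rg/8)$. The new displacement satisfies

$$
\|y'\|^2\le\|y\|^2\mp\tfrac r4\,g\cdot y+\tfrac{r^2}{64}.
$$

For $\Phi=\exp(-16\|y\|^2/r^2)$, inequality (3) gives

$$
\mathbb E[\Phi'\mid c]\ge\Phi\,e^{-1/4}\,\mathbb E\cosh(4g\cdot y/r)\ge\tfrac32e^{-1/4}\Phi\ge e^{1/8}\Phi.
$$

Put $D=32k/r^2$ and $j_0=\lceil8(D+1)\rceil$. Let $j_*$ be the first time at which the program is feasible, or $j_0$ if that is smaller. The process $e^{-j/8}\Phi_j$, stopped at $j_*$, is a submartingale. Since $\Phi_0\ge e^{-D}$ and $\Phi\le1$,

$$
e^{-D}\le\mathbb E\big[e^{-j_*/8}\Phi_{j_*}\big]\le\Pr(j_*<j_0)+e^{-D-1}.
$$

One walk therefore succeeds with probability at least $e^{-D}/2$. All of $\lceil2e^D\rceil$ independent walks fail with probability at most $1/e$.

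**Deterministic search.** Put $\eta=r/8$. At an infeasible center, form $M=\mathbb E\,gg^\top$ and order an orthonormal eigenbasis by decreasing eigenvalue. Allow two kinds of move, each followed by projection:

- A *jump* adds $\pm\Delta_i/\Lambda^2$ to one key. There are at most $2nk$ jumps.
- A *lattice move of cost $s\ge1$* adds $\eta z$. Here $z$ has integer coordinates in the eigenbasis, vanishes beyond the first $s$ coordinates, and has $\|z\|^2=s$. There are at most $2^s\big(\sum_{a\in\mathbb Z}2^{-a^2}\big)^s\le5^s$ such moves.

One of these moves always makes progress. If $|\Delta_i\cdot(\kappa_t^*-\hat\kappa_t)|>1$ for some $i,t$, a jump lowers $\|y\|^2$ by at least $\Lambda^{-2}$.

Otherwise Lemma 4 gives $y^\top My\ge r^2/12>4\eta^2$. Let $\varrho_j$ be the eigenvalues, followed by a zero, and let $\Pi_j$ project onto the first $j$ eigenvectors. Then

$$
M=\sum_j(\varrho_j-\varrho_{j+1})\Pi_j,\qquad\sum_jj(\varrho_j-\varrho_{j+1})=\operatorname{tr}M\le1.
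$$

Hence $\|\Pi_jy\|^2\ge4\eta^2j$ for some $j$. Round the coordinates of $\Pi_jy/\eta$ toward zero to obtain $z$. Then $\|z\|\ge2\sqrt j-\sqrt j=\sqrt j$, so $z$ is a lattice move of cost $s=\|z\|^2$. Since $z\cdot y\ge\eta s$, it lowers $\|y\|^2$ by at least $\eta^2s$.

Some path of moves thus reaches a feasible center with at most $2k\Lambda^2$ jumps and total lattice cost at most $128k/r^2$. Explore all paths within these budgets.

To count them, give a jump weight $1/(6nk)$ and a lattice move of cost $s$ weight $20^{-s}$, and multiply weights along a path. The moves at any center have total weight at most $1/3+\sum_{s\ge1}4^{-s}=2/3$. All paths together therefore have weight at most $3$. Each explored path has weight at least $20^{-128k/r^2}(6nk)^{-2k\Lambda^2}$, which gives the stated count. ∎

## C Proofs of the capped tests

### C.1 Proof of Theorem 1

Suppose $\Lambda>0$. Whenever a program is feasible, the test converts its solution by Lemma 2 and returns the result. By Lemma 3, this prefix has error at most $\epsilon+10\tau\le\epsilon+\xi$. If no feasible program is found within the budget, the test rejects. It remains to show that one is found when $E_*\le\epsilon$.

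If $r\ge4$, then $\Lambda\le\theta\le\tau/16$, so $J=1$ and there is one layout. Choose any center. The penalty vanishes, and the remainder in (5) is at most $9\theta e^{3\Lambda}\alpha_{it}\le\tau\alpha_{it}$. Every prefix of error at most $\epsilon$ therefore satisfies (2), and one program suffices.

If $r<4$, enumerate all layouts of $m$ cells. By (1), their number is
$$J^m\le(1+\pi\Lambda/\tau)^m\le e^{\pi m/r^2}.$$
By Lemma 2, one of them contains a relaxed prefix of error at most $\epsilon$. Run the search of Lemma 5 in each, with $k=m$. Since $m/r^2\le40P$, this proves parts 1 and 2.

If $\Lambda=0$, use one cell and set $\tau=0$, with no penalty. Then $\alpha_{it}=1$ and $\delta_{it}=0$. The constraints involve only $a=\sum_tw_t$ and $b=\sum_tw_t\nu_t$, and the program becomes

$$
me^{-L}\le a\le me^L,\qquad\|b\|\le a,\qquad
\|Z_ih_i+Bb-(Z_i+a)T_i\|\le\epsilon(Z_i+a)\quad\text{for all }i.
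$$

This is the program of Mondal and Shihab in normalized units. The conversion in Lemma 2 changes no logit, so the test is exact. ∎

### C.2 Proof of Corollary 6

If $\Lambda=0$ or $r\ge4$, one program suffices. Otherwise, put $k_0=\lceil8e^{4\Lambda}/\tau^2\rceil$ and enumerate the at most $(m+1)^J$ vectors of cell counts $m_I$ with sum $m$. Split the $m_I$ slots of each nonempty cell into $\min\{m_I,k_0\}$ groups whose sizes differ by at most one. A group of size $s$ gives the layout entry $(s\mathcal W_I,\mathcal X_I)$ and stands for $s$ identical relaxed slots. This layout has length at most $Jk_0=O(e^{5\Lambda}\xi^{-3})$.

Take a relaxed $m$-slot prefix of error at most $\epsilon$. We show that the grouped layout for its counts contains a relaxed prefix of error at most $\epsilon+\tau$.

Let $A_I\in m_I\mathcal W_I$ be its mass in cell $I$, and let $A=\sum_IA_I$. Keep the slots of cells with $m_I\le k_0$. In every other cell, give a group of size $s$ the mass $sA_I/m_I\in s\mathcal W_I$. Draw its point independently from the slots of that cell, with probabilities $w_t/A_I$. Each sampled group has mass at most $2A/k_0$, so their squared masses sum to at most $2A^2/k_0$.

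Let $M_j$ be the resulting change in $\sum_tw_t\,\kappa_t^{\otimes j}\otimes(1,\nu_t)$. It has mean zero, and independence gives $\mathbb E\|M_j\|^2\le4A^2/k_0$. Some draw therefore satisfies

$$
\sum_{j\ge0}\frac{\Lambda^j}{j!}\|M_j\|\le\frac{2Ae^\Lambda}{\sqrt{k_0}}.
$$

By the exponential series, this bounds the norm of the change $(a',b')$ in $\sum_tw_te^{\Delta_i\cdot\kappa_t}(1,\nu_t)$, for every $i$. An old output $o$, with $\|o\|\le1$, changes by $Bb'-a'o$ divided by the new denominator. That denominator is at least $Ae^{-\Lambda}$. The change thus has norm at most $\sqrt8\,e^{2\Lambda}/\sqrt{k_0}\le\tau$.

Apply Lemma 5 to every grouped layout at tolerance $\min\{2,\epsilon+\tau\}$. Expanding the groups and applying Lemmas 3 and 2 gives exactly $m$ slots with error at most $\epsilon+11\tau$. Since $J=O(r^{-2})$ and $r^{-2}\le40\Lambda(1+\Lambda)/\xi$, the count follows. ∎

## D Proof of the lower bound

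Symbols in this appendix are local. We first fix a small rational constant $\zeta>0$, then choose $C_0$ large, and then $c_0$ small. Constants in $O(\cdot)$ are absolute and independent of $\zeta$.

### D.1 Sign equations and witness heads

We use standard reductions (Tovey, 1984; Schaefer, 1978). Give each occurrence of a variable its own copy, and link the copies by a cycle of implications. Pad clauses to length three by repeating literals. Then replace each clause $x\vee y\vee z$ by the requirement that exactly one literal is true in each of
$$(\neg x,a,b),\qquad(b,y,c),\qquad(c,d,\neg z),$$
where $a,b,c,d$ are new variables. These requirements can be met exactly when the clause is true.

Encoding truth as $+1$, we obtain $M\le12c_0P$ equations of the form

$$
\sum_o s_o\,x_{v(o)}=-1,\qquad x_v\in\{\pm1\}. \tag{9}
$$

Each sum runs over three *occurrences* $o$, with signs $s_o$ and distinct variables $v(o)$. There are at most $3M$ variables, and each occurs at most four times. The system is solvable exactly when the formula is satisfiable.

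Below, queries include the factor $1/\sqrt{d_k}$, and we pad $d_k$ to a perfect square. Any list $(q_i,Z_i,h_i,T_i)$ with $q_i\ne0$ arises from a head. Let input $i$ be the single token $\mathbf e_i\in\mathbb R^n$, and set

$$
W^Q\mathbf e_i=\sqrt{d_k}\,q_i,\quad W^K\mathbf e_i=\frac{\log Z_i}{\|q_i\|^2}q_i,\quad
W^V\mathbf e_i=h_i,\quad\Delta W^V\mathbf e_i=T_i-h_i.
$$

These weights are rational when $q_i$, $\log Z_i$, $h_i$, and $T_i$ are.

### D.2 Large dispersion

Suppose $m\ge2$ and $\Lambda\ge C_0\log m$. Take $K=1.01$, $V=1$, $d_v=1$, and $\epsilon=\xi$. Put $\beta=\Lambda/3$ and $\gamma=\sqrt{\xi/\zeta}$. The choice of constants ensures

$$
\gamma\le\zeta,\qquad\beta\ge100\log(2m),\qquad e^{-\beta/3}\le\zeta m^{-5}.
$$

**Construction.** Distribute the variables evenly over the first $\lfloor m/2\rfloor$ slots and the equations evenly over the others. An occurrence $o$ joins the slot $j(o)$ of its variable to the slot $k(o)$ of its equation. Each slot meets at most $36M/m+4$ occurrences.

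Use orthonormal vectors $e_1,\dots,e_m$ for the slots and $f_o$ for the occurrences. Given signs $x_o$, define the intended keys

$$
\kappa_t^\circ=e_t+\frac\gamma\beta\Big(\sum_{j(o)=t}x_of_o-\sum_{k(o)=t}x_of_o\Big).
$$

They obey the cap for small $c_0$, because $(\gamma/\beta)^2(36M/m+4)=O(c_0/\zeta)$.

A *check* is a triple $(t,p,b)$. Two occurrences $o,o'$ of a variable at slot $t$ give $p=f_o-f_{o'}$ and $b=0$. An equation at slot $t$ gives $p=\sum_os_of_o$ and $b=1$. The signs $x_o$ come from a solution of (9) exactly when $\beta p\cdot\kappa_t^\circ=\gamma b$ for every check.

Use the following queries, for all $j\ne k$, all occurrences, and all checks.

| Row | Query | Nominal mass |
|---|---|---|
| 1 | $\beta e_j$ | $e^\beta+m-1$ |
| 2 | $\beta(e_j+e_k)$ | $2e^\beta+m-2$ |
| 3 | $\beta(2e_j+e_k)$ | $e^{2\beta}+e^\beta+m-2$ |
| 4 | $\pm\beta f_o$ | $2\cosh\gamma+m-2$ |
| 5 | $\beta(e_{j(o)}+e_{k(o)}\pm f_o)$ | $2e^\beta\cosh\gamma+m-2$ |
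| 6 | $\beta(e_t+p)$ | $e^{\beta+\gamma b}+m-1-\gamma b$ |

For each query, let $\log Z$ be a rational number within $\xi$ of the logarithm of its nominal mass. Create two inputs with this query and partition, with $h=\pm1$ and $T=h/2$. The adapter is $\Delta W^V=-W^V/2$, of rank one. We have $W=1$, and the dispersion is at most $K\sqrt5\,\beta\le\Lambda$. Write $a(q)=\sum_te^{q\cdot\kappa_t}$.

**Completeness.** Given a solution, use the intended keys and zero values. In rows 1 to 5, $a(q)$ equals the nominal mass. In row 6, the logits of the slots other than $t$ sum to $-\gamma b$, and their absolute values sum to at most $3\gamma$. The relative excess over the nominal mass is therefore between $0$ and $9\gamma^2e^{-\beta}\le\xi$. On every input, the error is
$$\left|\frac Z{Z+a}-\frac12\right|\le\frac14|\log(a/Z)|\le\xi.$$

**Soundness.** Suppose a capped prefix has error at most $2\xi$. The two outputs at a query differ by $2Z/(Z+a)$, and their targets differ by one. Hence

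$$
a(q)=(1+O(\xi))\times\text{nominal mass}\quad\text{at every listed query}. \tag{10}
$$

*Step 1: labeling the slots.* By row 1, $a(\beta e_j)\ge e^\beta/2$. Some key thus has $e_j\cdot\kappa\ge1-\log(2m)/\beta\ge0.99$. By the cap, its component orthogonal to $e_j$ has norm at most $0.2$. These keys are distinct for distinct $j$, so they exhaust the prefix. Label them $\kappa_j$.

Call slot $j$ *addressed* in rows 1 and 3, and slots $j,k$ addressed in row 2. In rows 1, 2, and 3, respectively, the addressed logits are at least $0.99\beta$, $0.79\beta$, and $1.78\beta$. The other logits are at most $0.2\beta$, $0.29\beta$, and $1.41\beta$. Each unaddressed slot therefore holds a share at most $e^{-\beta/3}\le\zeta m^{-5}$ of the prefix mass.

Rows 1 and 3 now give
$$e^{\beta e_j\cdot\kappa_j}=e^\beta(1+O(\zeta)),\qquad e^{\beta(2e_j+e_k)\cdot\kappa_j}=e^{2\beta}(1+O(\zeta)).$$
Dividing gives $e^{\beta(e_j+e_k)\cdot\kappa_j}=e^\beta(1+O(\zeta))$. The same holds for slot $k$, so both addressed slots have share $1/2+O(\zeta)$ in row 2.

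*Step 2: bounding unaddressed slots.* Put $y_{to}=\beta f_o\cdot\kappa_t$. Averaging the two signs in row 4 gives

$$
\sum_t(\cosh y_{to}-1)=O(m\gamma^2). \tag{11}
$$

Thus $|y_{to}|=O(\sqrt m\,\gamma)$ and $e^{|y_{to}|}=O(m)$. A signed sum $y$ of at most three such numbers satisfies $|e^y-1|\le|y|e^{|y|}=O(m^4\gamma)$. Under the shares of row 1 or row 2, the unaddressed slots therefore contribute $O(\zeta\gamma)$ in total to an average of such terms $e^y-1$.

*Step 3: extracting signs.* Fix $o$, and write $j=j(o)$ and $k=k(o)$. Let $\mathbb E$ average over slots with their shares at $\beta(e_j+e_k)$. Divide row 5 by row 2, and use (10) and $\xi=\zeta\gamma^2$. This gives

$$
\mathbb E(\cosh y_{to}-1)=\tfrac12\gamma^2(1+O(\zeta)),\qquad\mathbb E\sinh y_{to}=O(\zeta\gamma^2).
$$

The first equation implies $y_{jo},y_{ko}=O(\gamma)$. Unaddressed slots contribute $O(\zeta\gamma^2)$ to it, by (11), and $O(\zeta\gamma)$ to the second, by Step 2. Hence

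$$
y_{jo}^2+y_{ko}^2=2\gamma^2(1+O(\zeta)),\qquad y_{jo}+y_{ko}=O(\zeta\gamma).
$$

There is therefore a sign $x_o$ with $y_{jo}=\gamma(x_o+O(\zeta))$ and $y_{ko}=-\gamma(x_o+O(\zeta))$.

*Step 4: verifying the checks.* Fix a check $(t,p,b)$. All occurrences in $p$ meet slot $t$, so Step 3 gives $\beta p\cdot\kappa_t=O(\gamma)$. By Step 2,
$$\frac{a(\beta(e_t+p))}{a(\beta e_t)}=1+\beta p\cdot\kappa_t+O(\zeta\gamma).$$
By (10), the same ratio equals $1+\gamma b+O(\zeta\gamma)$.

Let $\kappa_t^\circ$ be the intended key for the signs of Step 3. Then $(\beta/\gamma)\,p\cdot\kappa_t^\circ=b+O(\zeta)$. The left side and $b$ are integers, so they are equal when $\zeta$ is small. Every check holds, and (9) is solvable.

### D.3 Small dispersion

It remains to treat $m=2$ and $\Lambda<C_0\log2$. Take $K=V=1$ and $\beta=\zeta\min\{1,\Lambda\}$. Add a coordinate $x_0=1$ to the variables, giving $D\le4M$ coordinates with basis vectors $e_v$. Since $\xi D\le96c_0\Lambda(1+\Lambda)$, a small $c_0$ ensures $\xi\le\zeta\beta/D$.

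**Construction.** Use the following triples $(u,p,b)$, in which $u$ and $p$ are unit vectors:

- $(e_v,\ e_v,\ 1)$ for every $v$, including $0$;
- $\big(\frac{3e_0+4e_v}5,\ \frac{3e_0-4e_v}5,\ -\frac7{25}\big)$ for every $v\ne0$;
- $\big(e_0,\ \frac12(e_0+\sum_os_oe_{v(o)}),\ 0\big)$ for every equation.

A solution $x$ of (9) satisfies $(u\cdot x)(p\cdot x)=b$ for every triple. For each triple and all signs $\sigma,\sigma'$, create an input with

$$
q=\sigma\beta p,\qquad T=\Big(\frac{\sigma\beta b}D+\frac{\sigma'}2\Big)u,\qquad h=T-\frac{e_0}4.
$$

Choose an integer $\log Z$ with $Z\le\beta^2/D$, and set $\epsilon=\frac12+7\beta^2/D$. The adapter has rank one, $W=1$, and the dispersion is $\beta\le\Lambda$.

Every capped prefix has mass at least $2e^{-\beta}\ge1$. Its output is therefore within $2\beta^2/D$ of the mean prefix value

$$
g(q)=\frac{\nu_1+\nu_2}2+\tanh(q\cdot\kappa_-)\,\nu_-,\qquad
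\kappa_-=\frac{\kappa_1-\kappa_2}2,\quad\nu_-=\frac{\nu_1-\nu_2}2.
$$

**Completeness.** Given a solution, take $\kappa_1=\nu_1=x/\sqrt D$ and $\kappa_2=\nu_2=-x/\sqrt D$. We have $|u\cdot x|,|p\cdot x|\le2$ and $|\tanh z-z|\le|z|^3/3$. Hence $\|g(q)\|\le2\beta/\sqrt D$ and $|u\cdot g(q)-\sigma\beta b/D|\le\beta^2/D$. Splitting along $u$ gives

$$
\|g(q)-T\|\le\sqrt{\big(\tfrac12+\beta^2/D\big)^2+4\beta^2/D}\le\tfrac12+5\beta^2/D.
$$

The error is thus at most $\epsilon$.

**Soundness.** Suppose a capped prefix has error at most $\epsilon+\xi$. Then $\|g(q)-T\|\le\frac12+10\zeta\beta/D$ on every input. Projecting on $u$ and using both signs $\sigma'$ gives

$$
|u\cdot g(\sigma\beta p)-\sigma\beta b/D|\le10\zeta\beta/D.
$$

Subtracting the two signs $\sigma$ yields
$$\tanh(\beta p\cdot\kappa_-)\,(u\cdot\nu_-)=\frac\beta D\,(b+O(\zeta)).$$
Since $|\beta p\cdot\kappa_-|\le\zeta$, replacing the hyperbolic tangent by its argument costs a factor $1+O(\zeta)$. The matrix $Y=D\nu_-\kappa_-^\top$ therefore satisfies $u^\top Yp=b+O(\zeta)$ for every triple.

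The first family gives $Y_{vv}=1+O(\zeta)$, and the second then gives $Y_{v0}-Y_{0v}=O(\zeta)$. Because $Y$ has rank at most one,
$$Y_{0v}Y_{v0}=Y_{00}Y_{vv}=1+O(\zeta).$$
Thus $Y_{0v}=x_v+O(\zeta)$ for some signs $x_v$. The third family gives $1+\sum_os_ox_{v(o)}=O(\zeta)$ for every equation. The left side is an integer and so vanishes when $\zeta$ is small. Hence (9) is solvable, which completes the proof of Theorem 8. ∎
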